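# The Cost of Unknown Corrupted Agents: Tight Rates for Learning Adversarially Robust Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent reinforcement learning (MARL) when up to $k$ of $n$ agents, of unknown identity, are corrupted at deployment. In an Adversarially Robust Nash Equilibrium (ARNEQ), each agent defends against its own worst case, so even teammates have different objectives. We determine how quickly a team can learn such an equilibrium. In every cooperative Markov game, best-response learning with randomized policies reaches an $\epsilon$-ARNEQ in $\widetilde O_k(\epsilon^{-\lfloor k/2\rfloor-1})$ updates, regardless of the numbers of agents, states and actions. The exponent is optimal among all algorithms that use value and best-response queries and approximately preserve the robustness of their initial policy. We also construct a smooth potential and use it to prove that simultaneous, independent policy gradient updates converge in polynomially many rounds for fixed $k$. Finally, we show that the problem is PPAD-hard in general potential games, already with three agents and one corruption.

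## 1 Introduction

Teams of learning agents are trained to drive vehicles, balance power grids and operate sensor networks. After training, some of their members may fail or fall under hostile control. A single hostile policy can defeat a well-trained agent (Gleave et al., 2020), and the designer seldom knows which agents will be affected.

When the adversary's identity is known, the problem is well understood. The honest members of a team share one worst-case objective, and independent policy gradient finds an approximate equilibrium in polynomial time (Kalogiannis et al., 2023).

For unknown identities, Nika et al. (2024) introduced the ARNEQ, in which each agent maximizes its value under the worst corruption of up to $k$ *other* agents. They proved existence, showed that a centralized Q-learning method converges under strong assumptions on every stage game, and proposed a gradient heuristic, Adversarially Robust Training (ART). They left open whether independent gradient learning converges in structured games, such as Markov potential games, possibly after restricting the attack. The obstacle is that different agents fear different coalitions, so the original potential no longer tracks their objectives.

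We answer this question and quantify the cost of the unknown identities. Our contributions are as follows.

- First, we show that in cooperative games best-response learning stops after $\widetilde O_k(\epsilon^{-\lfloor k/2\rfloor-1})$ updates, in any order of play (Theorem 1). With known identities, $1/\epsilon$ updates suffice for every $k$.
- Second, we prove a matching query lower bound for finding an equilibrium that is nearly as robust as the initial policy (Theorem 2). Thus **every second unknown corrupted agent costs one more factor of $1/\epsilon$**.
- Third, we show that a potential alone does not help: finding an ARNEQ is PPAD-hard in three-agent potential games. It is also PPAD-hard in cooperative games if the attacker changes its coalition over time but never corrupts the victim (Theorem 3).
- Finally, we give a convergent variant of ART for cooperative games (Theorem 4). It finds a first-order ARNEQ against a fixed coalition, and a full ARNEQ against a mobile attacker.

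### 1.1 Other Related Work

#### 1.1.1 Attacks and defenses in (MA)RL.

Equilibria with faulty players go back to Eliaz (2002). Li et al. (2024) place a prior on the corrupted agent and prove asymptotic convergence of an actor-critic method. Sun & Wang (2026) bound the regret of a centralized learner facing a hidden coalition. To our knowledge, no convergence rate to an ARNEQ was previously known.

#### 1.1.2 Robust (MA)RL.

McMahan et al. (2024) show that reward uncertainty can turn a zero-sum game into an arbitrary bimatrix game. Theorem 3 follows the same idea, with a corrupted agent in place of uncertain rewards. Our algorithm uses entropic smoothing (Nesterov, 2005) and conservative policy updates (Kakade & Langford, 2002).

#### 1.1.3 Markov games.

Convergence proofs for Markov potential games (Leonardos et al., 2022) and adversarial team games (Kalogiannis et al., 2023; 2024) rely on one function that measures the gains of all honest agents.

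We instead observe that robust values in a team are minima of shared objectives. Improvements in such games are known to be lexicographically monotone (Harks et al., 2013; Kukushkin, 2014), and Lemma 1 and Theorem 1(a) adapt that argument. The exponent $\lfloor k/2\rfloor+1$, its optimality and the smooth potential are new. Our lower bound ends with the standard device of revealing a hidden chain one link per query (see, e.g., Carmon et al., 2020).

## 2 Problem Formulation

In this section, we describe the game, the attackers and the goal of the defense.

**Notation.** Let $\mathcal N=[n]$ and $1\le k<n$. We write $\mathcal K$ for the family of subsets of $\mathcal N$ of size at most $k$. Throughout, $\epsilon\in(0,1]$.

### 2.1 Preliminaries

A Markov game has $S$ states, at most $A$ actions per agent, rewards $\mathcal R_i(s,a)\in[0,1]$, transitions $\mathcal P$, discount $\gamma\in[0,1)$ and initial distribution $\mu$. We normalize values to $[0,1]$:
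$$V_i^s(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t\mathcal R_i(s_t,a_t)\,\Big|\,s_0=s,\pi\Big],\qquad V_i^\mu=\mathbb E_{s\sim\mu}V_i^s .$$
The game is *cooperative* if all rewards coincide, in which case we drop the index $i$. It is *one-step* if $S=1$ and $\gamma=0$. A one-step game is a *potential game* if there is a function $\phi$ such that $\mathcal R_i-\phi$ does not depend on $a_i$, for each $i$.

### 2.2 Attack Model

The attacker knows the policies but not the honest agents' private randomness. We distinguish three attackers.

- A **persistent** attacker picks $K\in\mathcal K$ once and replaces its policies. The robust value of agent $i$ is
$$F_i(\pi)=\min_{K\in\mathcal K,\ i\notin K}\ \inf_{\widehat\pi_K}V_i^\mu(\pi_{-K},\widehat\pi_K).$$
This is the attack in Section 2.2 of Nika et al. (2024) and the objective of ART.
- A **mobile** attacker picks a coalition $K_t\in\mathcal K$ and its actions at each step $t$. The robust value $F_i^s(\pi)$ is the worst value from $s$ subject to $i\notin K_0$. The agent is honest now but may be corrupted later.
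- A **sparing** attacker is a mobile attacker with $i\notin K_t$ for all $t$. This gives the statewise Definition 2 of Nika et al. (2024), with the value vectors of their existence proof.

Against the last two attackers, agents use stationary policies. In one-step games the three models coincide.

### 2.3 Defense Objective

**Definition 1** *A joint policy is an $\epsilon$-ARNEQ if no agent can raise its robust value by more than $\epsilon$ by changing its own policy. For mobile and sparing attackers, this is required at every state.*

In a cooperative game with a persistent attacker, define
$$f_K(\pi)=\inf_{\widehat\pi_K}V^\mu(\pi_{-K},\widehat\pi_K),\qquad F(\pi)=\min_{K\in\mathcal K}f_K(\pi).$$
Then $F_i=\min_{K\not\ni i}f_K$, and $F=\min_iF_i$ is the *team's robust value*. Equilibria can be worthless, as when several agents each ruin the task. We therefore also want training to preserve the value of $F$ with which it starts.

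## 3 Theoretical Results

In this section, we first identify the structure that survives the attack. We then derive the optimal rate and show where the structure ends. Sections 3.1 and 3.2 concern cooperative games with a persistent attacker.

### 3.1 The Order Behind Robust Values

Maximizing $F$ need not give an ARNEQ.

**Example 1** *Let $k=1$, and suppose that $\{1\}$ is the unique worst coalition. Small changes to agent 1's policy do not affect $F$. Agent 1, however, cares only about attacks on the others, and its policy may be poor against them.*

The following observation takes the place of a common objective.

**Lemma 1** *If $\pi'$ differs from $\pi$ only in agent $i$'s policy, then for all $j$,*
$$F_j(\pi')\ge\min\{F_j(\pi),F_i(\pi')\}.$$
*Moreover, at most $k$ agents have $F_j(\pi)>F(\pi)$.*

**Proof:** Let $j\notin K$. If $i\in K$, then $f_K(\pi')=f_K(\pi)\ge F_j(\pi)$. Otherwise $f_K(\pi')\ge F_i(\pi')$. For the second claim, every agent outside a worst coalition has $F_j=F$. $\square$

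### 3.2 The Optimal Rate of Best-Response Learning

An *$\epsilon$-move* is a change in one agent's policy that raises its robust value by at least $\epsilon$. It is *greedy* if it also achieves at least half of the supremum of that agent's available gains. A joint policy admitting no greedy $\epsilon$-move is an $\epsilon$-ARNEQ.

A policy class is *closed under mixing* if every private lottery between two of its members is equivalent to a member. Examples are all history-dependent policies, lotteries over any base class, and mixed strategies in one-step games.

**Theorem 1** *In a cooperative Markov game with a persistent attacker, $\epsilon$-moves never decrease $F$. Moreover:*

*(a) For arbitrary policy classes, every sequence of $\epsilon$-moves has length less than $\binom{\lfloor1/\epsilon\rfloor+k+1}{k+1}$.*

*(b) For classes closed under mixing, every sequence of greedy $\epsilon$-moves has length at most*
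$$\Big(\frac{Ck\ln(e/\epsilon)}{\epsilon}\Big)^{\lfloor k/2\rfloor+1},$$
*where $C$ is an absolute constant.*

*Proof sketch.* A move can undo the progress of agents with higher robust values, which suggests one factor of $1/\epsilon$ per rank. However, an agent that lies a distance $g$ below all other active agents obtains an $\Omega(g)$ fraction of everything it can still gain. Its total damage to the next rank is therefore logarithmic, and two ranks together cost a single factor. See Appendix A. $\square$

We next show that this exponent cannot be improved, even by a centralized algorithm. A *query* consists of a joint policy $\pi$ and an agent $i$. A $\tau$-accurate oracle returns $F_i(\pi)$, a best response of $i$ and its robust value, each with error at most $\tau$ in value.

For $\tau\le\epsilon/10$, accept a response whenever its reported gain is at least $0.7\epsilon$. This produces greedy $(\epsilon/2)$-moves, uses at most $n$ queries per move, and stops at an $\epsilon$-ARNEQ without decreasing $F$.

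**Theorem 2** *There is an absolute constant $c_0>0$ such that the following holds for all $k\ge1$, $\epsilon\le c_0/k$ and $\tau>0$. There is a family of one-step cooperative games with $k+3$ agents and a common initial policy $\pi^0$ on which every randomized algorithm needs, in the worst case over games and $\tau$-accurate oracles, at least*
$$\Big(\frac{c_0}{k\epsilon}\Big)^{\lfloor k/2\rfloor+1}$$
*queries to output, with probability $1/2$, an $\epsilon$-ARNEQ $\pi$ with $F(\pi)\ge F(\pi^0)-c_0$.*

*Proof sketch.* We arrange $\lfloor k/2\rfloor+1$ pairs of agents like a train of gears. Each pair gains by advancing along a line. A unit of advance harms the next pair, which must advance $\Theta(1/(k\epsilon))$ units to recover. The last pair can discover its line only $O(\epsilon)$ units at a time. The main work is to exclude mixed equilibria at which the gears slip. See Appendix B. $\square$

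For fixed $k$, the two theorems agree up to logarithmic factors. The complexity is of order $1/\epsilon$ for $k=1$, of order $1/\epsilon^2$ for $k=2,3$, and so on.

### 3.3 The Limits of Potential Structure

Lemma 1 uses the fact that all honest agents assign the same value to a given attack. Two natural ways of dropping this property make the problem as hard as general-sum games.

**Theorem 3** *For $n=3$, $k=1$ and inverse-polynomial $\epsilon$, computing an $\epsilon$-ARNEQ is PPAD-hard in each of the following classes:*

*(a) one-step potential games, under any of the three attackers;*

*(b) cooperative Markov games with five states and $\gamma=1/2$, under a sparing attacker.*

The proof is in Appendix C. Unless PPAD has polynomial-time algorithms, part (a) rules out efficient learning in general Markov potential games. Part (b) shows that the statewise attack model must be modified even for teams. We show next that the mobile attacker is a sufficient modification.

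## 4 Convergent Adversarially Robust Training for MARL

In this section, we replace best responses by simultaneous gradient steps on stationary policies in a cooperative game. As in ART, each agent trains against its own distribution over coalitions and their policies.

Write $\operatorname{smin}_c z_c=-\beta^{-1}\ln\sum_ce^{-\beta z_c}$. Its gradient is the *Gibbs distribution*, proportional to $e^{-\beta z_c}$. For a coalition $K$ with joint action $b$, let
$$q^s_{K,b}(\pi,v)=\mathbb E_{a_{-K}\sim\pi_{-K}(s)}\big[(1-\gamma)\mathcal R(s,a_{-K},b)+\gamma\langle\mathcal P(s,a_{-K},b),v\rangle\big].$$
We define smoothed coalition values as follows.

- **Persistent attacker.** Let $v_K$ solve $v_K(s)=\operatorname{smin}_bq^s_{K,b}(\pi,v_K)$, and put $\tilde f_K=\langle\mu,v_K\rangle$.
- **Mobile attacker.** Let $v$ solve $v(s)=\operatorname{smin}_{K,b}q^s_{K,b}(\pi,v)$. At each state $s$, put $\tilde f_K=\operatorname{smin}_bq^s_{K,b}(\pi,v)$, viewed as a function of $\pi(s)$ with $v$ held fixed.

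In both cases, agent $i$ ascends $\tilde F_i=\operatorname{smin}_{K\not\ni i}\tilde f_K$. We set
$$\kappa=k\ln(1+nA),\quad \alpha=\frac{(1-\gamma)\epsilon}{8},\quad\beta=\frac{6\kappa}{(1-\gamma)^2\epsilon},\quad\eta=\frac{(1-\gamma)^3\alpha}{24n\beta}.$$

---
**Algorithm 1** Soft ART (for player $i$)

In each round $t$, do the following. For a mobile attacker, do so separately at every state.

1. Obtain $\hat g$ with $|\langle\hat g-\nabla_{\pi_i}\tilde F_i(\pi^t),\,y-\pi_i^t\rangle|\le\alpha$ for all policies $y$.
2. Choose $y\in\arg\max_y\langle\hat g,y\rangle$.
3. If $\langle\hat g,y-\pi_i^t\rangle>3\alpha$, set $\pi_i^{t+1}=(1-\eta)\pi_i^t+\eta y$. Otherwise keep $\pi_i^t$.
---

The agents need not take turns or compare their robust values. The required gradient accuracy does not depend on $k$.

Against a persistent attacker, one stationary policy must serve several environments, and $F_i$ need not be concave in it. In that model we aim for approximate rest points of ART's descent-ascent. We call $\pi$ a *first-order $\epsilon$-ARNEQ* if, for each $i$, there is a distribution $\nu_i$ over attacks $(K,\widehat\pi_K)$ with $i\notin K$ such that $W_i=\mathbb E_{\nu_i}V^\mu(\pi_{-K},\widehat\pi_K)$ satisfies
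$$W_i\le F_i(\pi)+\epsilon,\qquad\max_y\langle\nabla_{\pi_i}W_i,\,y-\pi_i\rangle\le\epsilon ,$$
where $\nu_i$ is held fixed in the gradient.

**Theorem 4** *Suppose that all agents of a cooperative Markov game run Algorithm 1 from any initial policy. The number of rounds in which some agent moves is*
$$O\left(\frac{nS^2k\ln(1+nA)}{(1-\gamma)^7\epsilon^3}\Big(\frac{33}{(1-\gamma)^2\epsilon}\Big)^{k}\right).$$
*In every other round, the joint policy is an $\epsilon$-ARNEQ if the attacker is mobile, and a first-order $\epsilon$-ARNEQ if it is persistent.*

*Proof sketch.* For each set $U$ of agents, consider the soft worst value among attacks that leave some member of $U$ honest. A step by $i\notin U$ may lower this value, but it raises the value of $U\cup\{i\}$ by a comparable amount. Weighting the sets geometrically by size gives a potential whose range does not depend on $n$. See Appendix D. $\square$

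## 5 Concluding Discussion

We showed that teams can learn to withstand unknown corrupted agents, and that the optimal exponent for best-response learning is $\lfloor k/2\rfloor+1$. We also gave a convergent independent gradient method and showed that efficient learning does not extend to general potential games unless PPAD is easy.

Two questions remain. Our lower bound uses large action sets and concerns equilibria that approximately preserve the initial robust value, so finding an arbitrary equilibrium could be easier. We also do not know the optimal exponent for gradient methods.

# Appendix

Symbols introduced in one section of the appendix are local to that section.

## A Proof of the Upper Bound (Theorem 1)

### A.1 Auxiliary Results

**Lemma 2** *Consider a sequence of $\epsilon$-moves in which every agent that moves has initial robust value at least $a$. At the end, all these agents have value at least $a+\epsilon$. Every other agent has value at least the minimum of $a+\epsilon$ and its initial value.*

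**Proof:** By induction, each mover has value at least $a$ before its move, and hence at least $a+\epsilon$ after it. Lemma 1 preserves the claimed bounds for everyone else. $\square$

Now assume closure under mixing. Let $M(h)$ be the supremum of the lengths of sequences of greedy $\epsilon$-moves with at most $h$ distinct movers. Clearly $M(0)=0$. Also $M(1)\le1+\log_2(1/\epsilon)$, since each move at least halves the remaining gain.

**Lemma 3** *For $h\ge2$,*
$$M(h)+1\le\Big(1+\frac{4+2h(1+4\ln(1/\epsilon))}{\epsilon}\Big)\big(M(h-2)+1\big).$$

**Proof:** Fix a set $I$ of $h$ agents containing all movers. Let $a\le b$ be the two smallest robust values in $I$. By Lemma 1, $a$ never decreases.

Cut the sequence into consecutive minimal blocks in which $h-1$ distinct agents move. Each block has length at most $M(h-2)+1$, and the remainder has length at most $M(h-2)$. It suffices to bound the number of blocks.

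*Each block raises $a$ or $b$ by at least $\epsilon/2$.* Let $a_0,b_0$ be their values at the start of the block, and let agent $i$ attain $a_0$. If $i$ does not move, then all other agents of $I$ do, and Lemma 2 gives $b\ge b_0+\epsilon$ at the end. If $i$ moves, Lemma 2 gives $b\ge a_0+\epsilon$ and $a\ge\min\{b_0,a_0+\epsilon\}$. The claim follows by considering whether $b_0\ge a_0+\epsilon/2$.

*The total decrease of $b$ is at most $h(1+4\ln(1/\epsilon))$.* By Lemma 1, $b$ can decrease only when the mover $i$ has $F_i=a<b$. It then decreases by at most $g=b-a$. Fix an agent $i$ that makes such a move, and define
$$G(\pi_i)=\min\{f_K(\pi):K\in\mathcal K,\ K\cap I=I\setminus\{i\}\},\qquad D=\sup G-a.$$
Agents outside $I$ never move, so $G$ is a fixed function of $\pi_i$ and $D$ never increases. We always have $F_i\le G$. Hence $\epsilon\le D\le1$ before each such move of $i$.

At that moment, every $K\not\ni i$ outside the family defining $G$ omits another member of $I$, and so has $f_K\ge b$. Let $i$ mix a policy $y$ into its current one with weight $g/2$. Each $f_K$ is concave under mixing, being an infimum of affine functions. Coalitions in the family therefore have value at least $a+\frac g2(G(y)-a)$. The others have value at least $b-g/2=a+g/2$.

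The supremum of the available gains is thus at least $gD/2$, and a greedy move gains at least $gD/4$. By Lemma 1, $a$ rises by at least $gD/4$, so $D$ is multiplied by at most $1-g/4$. The gaps $g$ of all but the last of these moves therefore sum to at most $4\ln(1/\epsilon)$. The last is at most $1$. Summing over $i$ proves the claim.

The total increase of $a$ is at most $1$, and that of $b$ is at most $1+h(1+4\ln(1/\epsilon))$. Dividing their sum by $\epsilon/2$ bounds the number of blocks. $\square$

### A.2 The Proof of Theorem 1

Monotonicity of $F$ follows from Lemma 1.

For (a), call $\lfloor F_j/\epsilon\rfloor$ the level of $j$, and let $N_m$ count the agents of level at most $m$. By Lemma 1, an $\epsilon$-move from level $l$ decreases $N_l$ and increases no $N_m$ with $m<l$. So $(N_0,N_1,\dots)$ decreases lexicographically, and no multiset of levels recurs. The lowest $n-k$ levels coincide, so the multiset is determined by its $k+1$ largest elements. There are at most $\binom{\lfloor1/\epsilon\rfloor+k+1}{k+1}$ possibilities.

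For (b), cut the sequence into minimal blocks with $k+1$ distinct movers. At the end of a block, one of its movers has robust value $F$, by Lemma 1. By Lemma 2, the block has raised $F$ by at least $\epsilon$. The total length is therefore less than $(1+1/\epsilon)(M(k)+1)$. Applying Lemma 3 a total of $\lfloor k/2\rfloor$ times completes the proof. $\square$

## B Proof of the Lower Bound (Theorem 2)

### B.1 The Construction

Let $d=\lfloor k/2\rfloor+1\le k$, and let $c>0$ be a sufficiently small absolute constant. Set
$$\theta=10^{-5},\quad\sigma=\epsilon/c,\quad r=10^{10}\sigma,\quad\lambda=c/d,\quad\rho=\lambda/\sigma,\quad T=\rho^{d-1},\quad\delta=55\epsilon .$$
Take $c_0=\min\{c^2/2,\theta/22\}$, so that $\rho\ge2$. We write $o(1)$ for quantities that tend to zero with $c$, uniformly in $k$, $\epsilon$ and the policies. In particular, $r$, $\rho r$, $d\lambda$, $\delta/\sigma$, $\delta/r$ and $\delta/\lambda$ are $o(1)$.

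A *position* is a multiple of $\sigma$ in $[0,T+10]$. Let $H(z)=|z|$ for $|z|\ge r$, and $H(z)=(z^2+r^2)/(2r)$ otherwise. Define
$$\psi(x,y)=\tfrac12\big(x+y-H(x-y)\big),\qquad p(z)=\min\{1,H(z)+z^2\},$$
$$G(w,x,y)=\min\{1,\theta e^{\rho w-\psi(x,y)}\},\qquad\ell(w,x,y)=G(w,x,y)+10\,p(x-y).$$
The function $H$ is convex, its derivative is $(1/r)$-Lipschitz, and $|z|\le H(z)\le|z|+r/2$. The function $\psi$ is symmetric and concave, and it is nondecreasing and $1$-Lipschitz in each argument. It satisfies $\min\{x,y\}-r/4\le\psi\le\min\{x,y\}$, with equality on the right if $|x-y|\ge r$.

The agents are $X_0,X_1,Y_1,\dots,X_d,Y_d$, together with one extra agent if $k$ is odd. Each has $A$ actions, where $A$ is chosen later. For $j\ge1$, agents $X_j$ and $Y_j$ have one action for each position. The remaining agents have only position $0$. All other actions are *void*. We use an agent's name also for its random position.

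Let $Z$ be the set of agents that play a position. The common reward is
$$\mathcal R=\begin{cases}0&\text{if }|Z|\le2,\\ 1-\ell(X_{j-1},X_j,Y_j)/11&\text{if }Z=\{X_{j-1},X_j,Y_j\},\ j\in[d],\\ 1&\text{otherwise.}\end{cases}$$
Making an action void never increases the reward. An optimal attack therefore makes $k$ agents void and leaves three agents honest.

Under $\pi^0$, everyone plays position $0$. Since $\ell(0,0,0)=\theta e^{r/4}+5r\le3\theta/2$, we have $F(\pi^0)-c_0\ge1-2\theta/11$.

### B.2 Auxiliary Results

**Lemma 4** *In every $\epsilon$-ARNEQ with $F\ge1-2\theta/11$, agent $X_d$ plays a position of at least $T$ with probability at least $0.04$.*

**Proof:** An agent with void probability $q$ can multiply its robust value by $1/(1-q)$ by conditioning on positions. Since $F\ge1/2$, this gives $q\le2\epsilon$. Condition all agents on positions. No robust value decreases, and the value of any deviation increases by at most $4\epsilon$. We thus obtain a $5\epsilon$-ARNEQ without void actions.

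For this profile, put $L_j=\mathbb E\,\ell(X_{j-1},X_j,Y_j)\le2\theta$ and $L_{d+1}=0$. For each $j\in[d]$:

- **(Y)** no deviation of $Y_j$ lowers $L_j$ by more than $\delta$;
- **(X)** no deviation of $X_j$ lowers $\max\{L_j,L_{j+1}\}$ by more than $\delta$.

Let $m_j$ be the least position with $\Pr(X_j\le m_j)\ge0.95$. Then $\Pr(X_j\ge m_j)\ge0.05$ and $m_0=0$. It suffices to prove $m_d\ge T$, so suppose that $m_d<T$.

**Step 1: centers.** Since $\mathbb E\,p(X_j-Y_j)\le\theta/5$, we have $\Pr(|X_j-Y_j|>0.01)\le20\theta$. By independence, some interval of length $0.02$ carries at least $1-20\theta$ of the mass of $X_j$. That interval contains $m_j$. Hence
$$\Pr\big(|X_j-m_j|\le0.02,\ |Y_j-m_j|\le0.03\big)\ge1-40\theta.\tag{1}$$
With probability at least $1/25$, both $X_{j-1}\ge m_{j-1}$ and $X_j\le m_j$. On this event $G\ge\min\{1,\theta e^{\rho m_{j-1}-m_j}\}$. Therefore
$$\theta e^{\rho m_{j-1}-m_j}\le25L_j\le50\theta.\tag{2}$$
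In particular $2m_{j-1}\le m_j+4$, so every $m_j$ is at most $\max\{T,4\}$. All centers are thus well below the largest position.

**Step 2: outlying positions are costly.** Fix $j$. For $W\in\{X_j,Y_j\}$, let $L^W(y)=\mathbb E\,\ell(X_{j-1},y,W)$ be the loss when the partner of $W$ plays $y$. First,
$$|y-m_j|\ge1/4\quad\Longrightarrow\quad L^W(y)\ge L^W(m_j)+1.\tag{3}$$
Indeed, (1) gives $\mathbb E\,p(y-W)\ge0.26$ and $\mathbb E\,p(m_j-W)\le0.04$, while $G\in[0,1]$.

Second, if a position $u$ satisfies $\Pr(u-0.1\le W\le u)\ge0.9$, then
$$y\ge u+2r\quad\Longrightarrow\quad L^W(y)\ge L^W(u)+r.\tag{4}$$
To see this, let $t=\min\{1,y-u\}$ and $p_0(z)=\min\{1,|z|+z^2\}$, so that $p_0\le p\le p_0+r/2$. The difference $p_0(y-W)-p_0(u-W)$ is at least $0.89t$ when $u-0.1\le W\le u$, and it is always at least $-3t$. Its mean is thus at least $t/2$. The term $G$ changes by at most $t$. Hence $L^W(y)-L^W(u)\ge4t-5r\ge r$.

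By (1) and the definition of $m_j$, we may apply (4) with $W=X_j$ and $u=m_j$. Then (Y) gives $\Pr(Y_j\ge m_j+2r)\le\delta/r=o(1)$. Together with (1), this shows that (4) also applies with $W=Y_j$ and $u=m_j+2r$.

**Step 3: the previous pair is rarely far ahead.** Define $t_j$ by $\theta e^{\rho t_j-m_j}=1/10$. We claim that
$$q:=\Pr(X_{j-1}>t_j)=o(1).\tag{5}$$
By (2), $\rho(t_j-m_{j-1})\ge\ln200$, so $t_j\ge m_{j-1}+4r$. For $j=1$ this gives $q=0$.

For $j\ge2$, let $X_{j-1}$ move its mass above $t_j$ to $m_{j-1}+2r$. By Step 2, this lowers $L_{j-1}$ by at least $rq$. In $L_j$, the term $G$ never increases. With probability at least $0.9$, independently of $X_{j-1}$, the event in (1) holds and $X_j\le m_j$. In that case the moved mass has $G\ge1/10$ before the change and, by (2), $G\le1/100$ after it. So $L_j$ falls by at least $0.08q\ge rq$. Now (X) gives $q\le\delta/r$.

**Step 4: if $L_j\ge L_{j+1}+2\lambda$, then $L_j\le\theta/200$.** Mixing any deviation of $X_j$ into its policy with weight $\lambda$ raises $L_{j+1}$ by at most $\lambda$. Since $\lambda>\delta$, condition (X) implies that no deviation of $X_j$ lowers $L_j$ by more than $\delta/\lambda$. Thus neither member of pair $j$ can lower $L_j$ by more than $o(1)$. By (3) and (5), the event
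$$E=\{X_{j-1}\le t_j,\ |X_j-m_j|<1/4,\ |Y_j-m_j|<1/4\}$$
has probability $1-o(1)$.

Conditioning on $E$ preserves independence. It changes the expected loss, also under unilateral deviations, by $o(1)$. On the region defining $E$, neither $G$ nor $p$ is truncated, so $\ell-10(x-y)^2$ is convex in $(x,y)$.

By Jensen's inequality, replacing either member's position by its conditional mean lowers the conditional loss by at least ten times its conditional variance. Rounding the mean to a position costs $O(\sigma)$, because $\ell$ is $O(1)$-Lipschitz in $(x,y)$. Both conditional variances are therefore $o(1)$.

Next, let the member with the smaller mean move to the other's mean. Up to $o(1)$, this removes the penalty $p$ and does not increase $G$. Hence
$$\mathbb E\,p(X_j-Y_j)=o(1).\tag{6}$$

Finally, consider the two deviations in which one member adds $\sigma$ to its position, unless it is at the largest position. The shift of $X_j$ raises $L_{j+1}$ by at most $\rho\sigma=\lambda$. So by (X) and (Y), each shift lowers $L_j$ by at most $\delta$. We add their effects pointwise.

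- The two changes in $p$ sum to at most $\sigma^2(1/r+2)$. This bounds the second difference of $H(z)+z^2$, and truncation at $1$ preserves the bound. If a member is at the largest position, the sum is nonpositive.
- Neither shift increases $G$. On $E$, shifting a member whose position is the smaller one raises $\psi$ by at least $\sigma/4$. This lowers $G$ by at least $\sigma G/5$.

It follows that
$$-2\delta\le10\sigma^2(1/r+2)-\tfrac{\sigma}{5}\,\mathbb E[G\,\mathbf 1_E].$$
Together with (6), this gives $L_j\le50\cdot10^{-10}+o(1)\le\theta/200$.

**Step 5: all gears have turned.** By Step 4, $L_j\le\max\{\theta/200,\,L_{j+1}+2\lambda\}$. Backward induction gives $L_j\le\theta/200+2d\lambda\le\theta/100$ for all $j$. Now (2) yields $m_j\ge\rho m_{j-1}+\ln4$. Thus $m_d\ge\rho^{d-1}=T$, a contradiction. $\square$

### B.3 The Proof of Theorem 2

For each of $X_d$ and $Y_d$, assign the nonzero positions to actions by an independent, uniformly random injection. Everything else is public. Let $P$ be the number of positions.

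Suppose these two agents use only void actions and positions at most $z$, a multiple of $\sigma$. Then each has an exact best response supported on positions at most $z+r$. Indeed, their positions enter only the $d$-th loss. For $x\le z$ and $y\ge z+r$, we have $\psi(x,y)=x$, and $p(x-y)$ is nondecreasing in $y$.

Consider an idealized oracle that, at query $t$, treats the last pair's queried mass on positions above $(t-1)r$ as void. It answers exactly for the modified profile, choosing best responses as above. Its answer depends only on the query and on the assignment of positions up to $tr$.

By induction, query $t$ depends only on the algorithm's randomness and on the assignment up to $(t-1)r$. Its expected total mass on the undisclosed positions is at most $2P/(A-P)$. The same holds for the output.

Suppose the algorithm makes $Q<T/r$ queries. For large enough $A$, Markov's inequality and a union bound show that, with probability at least $0.9$, this mass is at most $\min\{\tau/4,0.01\}$ in every query and in the output. On that event all answers are $\tau$-accurate, and the output fails by Lemma 4.

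A valid oracle is obtained by giving the idealized answer whenever it is $\tau$-accurate and an exact answer otherwise. The two interactions agree on the event above. Success probability $1/2$ therefore requires
$$Q\ge\frac Tr=\frac{\rho^d}{\rho r}\ge\rho^d\ge\Big(\frac{c_0}{k\epsilon}\Big)^d.\qquad\square$$

## C Proof of Hardness (Theorem 3)

Finding an inverse-polynomially approximate Nash equilibrium of a bimatrix game $(U_1,U_2)$ with entries in $[0,1]$ is PPAD-hard (Chen et al., 2009). In both reductions, agents 1 and 2 choose a row and a column, with joint action $a$ and mixed profile $x$. We take $\epsilon\le1/8$.

**(a)** Agent 3 chooses $b\in\{0,1,2\}$. Put $U_0\equiv2$, and define
$$\mathcal R_3=\tfrac14U_b(a),\qquad\mathcal R_j=\mathcal R_3+\tfrac12\mathbf 1\{b\ne j\}\quad(j=1,2).$$
This game has potential $\mathcal R_3$. Agent 3 secures $1/2$ by playing $0$, and loses at least $q/4$ by placing mass $q$ elsewhere. In an $\epsilon$-ARNEQ, therefore, $q\le1/2$.

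For $j\in\{1,2\}$, corrupting agent 3 and playing $b=j$ gives agent $j$ the value $U_j(x)/4\le1/4$. Every other pure attack gives at least $1/2$. Hence $F_j=U_j(x)/4$ for every $x$, and the equilibrium profile $x$ is a $4\epsilon$-Nash equilibrium.

**(b)** There is an initial state $s_0$ with reward $0$, and there are four absorbing states. States *good* and *bad* have rewards $1$ and $0$. In state $t_j$, for $j=1,2$, agent $j$ alone chooses whether the reward is $1$ or $0$.

At $s_0$, agent 3 chooses *exit* or *play*. Exit leads to *good*. Play leads to each $t_j$ with probability $U_j(a)/2$, and otherwise to *bad*.

In an $\epsilon$-ARNEQ, the robust value of $t_j$ is some $v_j\ge1-\epsilon$ for agent $j$, and $0$ for everyone else. Agent 3's robust value at $s_0$ is then half its exit probability, so that probability is at least $1-2\epsilon\ge1/2$.

For agent $j$, corrupting agent 3 at $s_0$ and choosing play gives $v_jU_j(x)/4\le1/4$. Every other first attack gives at least $1/4$. Thus $F_j^{s_0}=v_jU_j(x)/4$ for every $x$, and the equilibrium profile $x$ is a $6\epsilon$-Nash equilibrium. $\square$

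## D Proof of Convergence of Soft ART (Theorem 4)

Put $G=2/(1-\gamma)$, $\Lambda=2G/\alpha$, $B=(1+\Lambda)^k$ and $\xi=(1-\gamma)\epsilon/6$.

There are at most $e^\kappa$ pairs $(K,b)$, so each soft minimum lies at most $\kappa/\beta$ below the true minimum. The soft Bellman operators are monotone $\gamma$-contractions. Their fixed points therefore lie below their unsmoothed counterparts by at most $\kappa/(\beta(1-\gamma))=\xi$. All smoothed values belong to $[-1,1]$.

### D.1 Auxiliary Results

For $z\in\mathbb R^{\mathcal K}$ and nonempty $U\subseteq\mathcal N$, let
$$\Phi(z)=\operatorname{smin}_Kz_K,\qquad\Phi_U(z)=\operatorname{smin}_{K\not\supseteq U}z_K .$$
Note that $\tilde F_i=\Phi_{\{i\}}(\tilde f)$. Our potential is
$$\Psi=6B\,\Phi+\sum_{U\ne\emptyset}\Lambda^{|U|-1}(\Phi_U-\Phi).$$

**Lemma 5** *The function $\Psi$ is $8B$-Lipschitz in the supremum norm. Moreover, let $h$ be a direction with $\|h\|_\infty\le G$ and $h_K=0$ whenever $i\in K$. If $a:=D\Phi_{\{i\}}[h]\ge\alpha$, then $D\Phi[h]\ge0$ and $D\Psi[h]\ge a$.*

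**Proof:** Draw $K$ from the Gibbs distribution of $z$, and let $P_U=\Pr(K\supseteq U)$. Since $|K|\le k$,
$$\sum_U\Lambda^{|U|}P_U\le B.\tag{7}$$
The gradient of $\Phi$ is the law of $K$, and that of $\Phi_U$ is this law conditioned on $K\not\supseteq U$. Their $\ell_1$ distance is $2P_U$. This proves the Lipschitz bound.

Let $w=\Pr(i\notin K)$. Then $D\Phi[h]=wa\ge0$. Write $\Delta_U=D\Phi_U[h]-wa$. We distinguish three kinds of sets.

*Sets containing $i$.* Here $D\Phi_U[h]=wa/(1-P_U)$, so $\Delta_U\ge0$. In particular, $\Delta_{\{i\}}=a-wa$.

*Sets with $i\notin U$ and $P_U\le1/2$.* Here
$$\Delta_U\ge-\frac{\mathbb E[h_K\mathbf 1\{K\supseteq U\}]}{1-P_U}\ge-2G\Pr(K\supseteq U,\ i\notin K).$$
Their total contribution to $D\Psi[h]$ is at least $-2GwB/\Lambda\ge-Bwa$.

*Sets with $i\notin U$ and $P_U>1/2$.* Let $\varphi=w/(w+1-P_U)$. Since $1-P_{U\cup\{i\}}\le w+1-P_U$, we have $D\Phi_{U\cup\{i\}}[h]\ge a\varphi$. On the other hand,
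$$|D\Phi_U[h]|\le G\min\Big\{1,\frac w{1-P_U}\Big\}\le2G\varphi\le\Lambda a\varphi.$$
Hence $\Delta_U+\Lambda\Delta_{U\cup\{i\}}\ge-(1+\Lambda)wa\ge-2\Lambda wa$. Pair each such $U$ with $U\cup\{i\}$. These pairs are disjoint and do not include the set $\{i\}$. By (7), the weights $\Lambda^{|U|}$ of these sets $U$ sum to at most $2B$. The pairs thus contribute at least $-4Bwa$.

Altogether, $D\Psi[h]\ge a+(6B-1-B-4B)wa\ge a$. $\square$

For a difference $\delta$ of joint policies, let $|\delta|=\sum_i\max_s\frac12\|\delta_i(s)\|_1$.

**Lemma 6** *In both models, $|D\tilde f_K[\delta]|\le G|\delta|$ and $|D^2\tilde F_i[\delta,\delta']|\le3\beta G^3|\delta||\delta'|$.*

**Proof:** The expectation of a fixed $[-1,1]$-valued function under a product policy has first and second derivatives bounded by $2|\delta|$ and $4|\delta||\delta'|$. Under the Gibbs distribution,
$$D\operatorname{smin}z=\mathbb E\,Dz,\qquad D^2\operatorname{smin}z=\mathbb E\,D^2z-\beta\operatorname{Cov}(Dz,Dz).$$
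This proves the mobile case, where $v$ is fixed.

In the persistent case, $v_K$ is smooth by the implicit function theorem. Differentiating its equation gives $\|Dv_K[\delta]\|_\infty\le2|\delta|+\gamma\|Dv_K[\delta]\|_\infty$. So $G|\delta|$ bounds both this derivative and the total derivative of each $q^s_{K,b}$. Differentiating again gives
$$(1-\gamma)\|D^2v_K[\delta,\delta']\|_\infty\le(4+4G+\beta G^2)|\delta||\delta'|.$$
Thus $\|D^2v_K[\delta,\delta']\|_\infty\le2\beta G^3|\delta||\delta'|$. The soft minimum over $K$ adds at most $\beta G^2|\delta||\delta'|$. $\square$

### D.2 The Proof of Theorem 4

**Progress in one round.** In the mobile case, fix a state and hold $v$ fixed. Each mover $i$ has a direction $\delta_i=y-\pi_i^t$ with $|\delta_i|\le1$ and $D\tilde F_i[\delta_i]\ge2\alpha$. Along the segment from $\pi^t$ to $\pi^{t+1}$, Lemma 6 keeps this derivative at least $2\alpha-3\beta G^3n\eta=\alpha$.

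The function $\tilde f_K$ does not depend on $\pi_i$ when $i\in K$. Lemma 5 therefore applies to each mover at every point of the segment. Summing over movers and integrating shows that $\Phi(\tilde f)$ does not decrease, and that $\Psi(\tilde f)$ rises by at least $\alpha\eta$ if anyone moves.

**Counting rounds.** The range of $\Psi$ on $[-1,1]^{\mathcal K}$ has length at most $16B$. In the persistent case, there are thus at most $16B/(\alpha\eta)$ rounds with a move.

In the mobile case, $\Phi(\tilde f)$ is the soft Bellman backup at the state. The operator of $\pi^{t+1}$ therefore maps $v^t$ to a vector that is at least $v^t$, and monotonicity gives $v^{t+1}\ge v^t$. Consequently $\sum_t\|v^{t+1}-v^t\|_\infty\le2S$. By Lemma 5, these updates change each state's potential by at most $16BS$ in total. Summing over states, there are at most $32BS^2/(\alpha\eta)$ rounds with a move.

Substituting the parameters gives the stated bound. In a round without a move,
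$$\max_y\langle\nabla_{\pi_i}\tilde F_i,\,y-\pi_i\rangle\le4\alpha\quad\text{for every }i.\tag{8}$$

**Mobile attacker.** Let $u^\pi$ solve $u^\pi(s)=\min_{K,b}q^s_{K,b}(\pi,u^\pi)$, and define
$$J_i^s(y)=\min_{K\not\ni i,\ b}q^s_{K,b}\big((y,\pi_{-i}),u^\pi\big).$$
Then $F_i^s(\pi)=J_i^s(\pi_i)$. At state $s$, the function $\tilde F_i$ is concave in agent $i$'s action distribution and lies between $J_i^s-2\xi$ and $J_i^s$. By (8), for every $y$,
$$J_i^s(y)-J_i^s(\pi_i)\le4\alpha+2\xi\le(1-\gamma)\epsilon .$$

Let $\pi'=(y,\pi_{-i})$. Terms with $i\in K$ do not depend on $y$, so $\min_{K,b}q^s_{K,b}(\pi',u^\pi)\le u^\pi(s)+(1-\gamma)\epsilon$ at every state. Iterating the Bellman operator of $\pi'$ gives $u^{\pi'}\le u^\pi+\epsilon$. Therefore
$$F_i^s(\pi')\le J_i^s(y)+\gamma\epsilon\le F_i^s(\pi)+\epsilon .$$

**Persistent attacker.** Let $\nu_i$ draw $K$ from the Gibbs distribution of $\tilde F_i$, and let $\widehat\pi_K$ be the Gibbs policy in the equation for $v_K$. A soft minimum equals the Gibbs mean minus $1/\beta$ times the entropy. Hence
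$$0\le V^s(\pi_{-K},\widehat\pi_K)-v_K(s)\le\xi,\qquad W_i\le\tilde F_i+\kappa/\beta+\xi\le F_i(\pi)+2\xi .$$

Now differentiate the soft Bellman equation and the ordinary one for the fixed policy $\widehat\pi_K$. In a direction $\delta_i=y-\pi_i$, both derivatives have the form $\sum_t\gamma^t\,\mathbb E\langle\delta_i(s_t),Q(s_t,\cdot)\rangle$, with the same distribution of states. Their action values $Q$ differ by amounts in $[0,\xi]$. The derivatives thus differ by at most $\xi/(1-\gamma)=\epsilon/6$. Averaging over $K$ and using (8) gives
$$\max_y\langle\nabla_{\pi_i}W_i,\,y-\pi_i\rangle\le4\alpha+\epsilon/6\le\epsilon.\qquad\square$$
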